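\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cms}{\textsc{cms}}
\newcommand{\mksat}{\textsc{min} $k$-\textsc{sat}}
\newcommand{\mkand}{\textsc{max} $k$-\textsc{and}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Approximability of MIN $k$-SAT and of\\ Conditional Approval Voting with Few Approved Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Conditional Minisum rule (\cms) for multi-issue elections in which a voter's opinion on an issue may depend on up to $k-1$ other issues, for large $k$. We first consider 1-approval instances, where each conditional ballot approves one combination of alternatives per issue. With binary issues this is the problem \mksat, whose best known approximation ratio for large $k$ has been $2-2^{1-k}$ since the 1990s. We give a randomized algorithm, for domains of any size, with ratio
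\[
2-\frac{\ln\ln k-\frac12\ln\ln\ln k+1-\frac12\ln\pi+o(1)}{\ln k},
\]
and we prove that every term of this expression is optimal under the Unique Games Conjecture. We then count satisfied requests, where a request is a voter's nontrivial ballot on one issue. If each request approves one combination and a fixed fraction $c<1/2$ of the requests can be satisfied, we satisfy a fraction $k^{2-1/c-o(1)}$, whereas earlier guarantees were exponentially small in $k$. Under the same conjecture, our guarantee is optimal up to a factor that depends only on $c$. Finally, if each request approves at most $q\ge 2$ combinations and $c>1-1/(6q)$, with $q$ and $c$ fixed, we satisfy a fraction $k^{-(q-1)(1-c)/c-o(1)}$. This exponent is again optimal under the conjecture, whenever a Hadamard matrix of order $q$ exists.
\end{abstract}

\section{Introduction}

Many collective decisions consist of several issues that have to be settled together, and what a voter wants on one of them often depends on the others. A resident may support closing a car park only as part of a plan that also brings a tram line and a pedestrian zone. A member of a grant committee may support buying an instrument only together with the staff and the projects that would use it. The conditional approval ballots of Barrot and Lang (2016) let voters express such views. Their Conditional Minisum rule (\cms) selects an outcome with the fewest dissatisfied voter--issue pairs, and it is NP-hard to compute.

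Markakis and Papasotiropoulos (2022) asked when \cms\ can at least be approximated. Their answer involves two parameters: the number $\Delta$ of issues on which an issue may depend, and the number of combinations that a voter may approve for it. For binary issues, $\Delta=1$ and one approved combination, they obtained the ratio $1.1037$ through a reduction to \textsc{min 2-sat}. For certain ballots with two or three approved combinations they obtained polylogarithmic ratios. They left higher values of $\Delta$ open, although these are needed as soon as voters care about packages of three or more issues.

Let $k=\Delta+1$. With binary issues and one approved combination, minimizing dissatisfaction is exactly \mksat, and maximizing satisfaction is exactly \mkand. For large $k$, the best known ratio for the first problem is $2-2^{1-k}$ (Bertsimas, Teo, \& Vohra, 1999), and the best possible ratio for the second is $\Theta(k/2^k)$. Both bounds suggest that the performance of efficient algorithms deteriorates exponentially with the number of dependencies. We show that the deterioration is much slower, as long as a sizeable part of the electorate can be satisfied at all, and we determine its rate.

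\paragraph{Contribution.} All asymptotic statements are for $k\to\infty$. Our algorithms are randomized, and their guarantees hold in expectation. Our hardness results assume the Unique Games Conjecture (UGC). A proof of it has recently been announced (OpenAI, 2026), but we keep it as an explicit hypothesis. Define
\begin{equation}\label{eq:alpha}
\alpha_k=2-\frac{\ln\ln k-\frac12\ln\ln\ln k+1-\frac12\ln\pi}{\ln k}.
\end{equation}

In Section~\ref{sec:alg}, we give an algorithm with ratio $\alpha_k+o(1/\ln k)$ for 1-approval instances with arbitrary domains, and hence for \mksat. We then ask what fraction of the voters' requests can be satisfied efficiently when the best outcome satisfies a fraction $c$. For every fixed $c$ and every fixed number of approved combinations, the answer is at least inverse polynomial in $k$. For instance, with one approved combination and $c=1/3$, we satisfy a fraction $\Omega(1/k)$. The algorithms round a semidefinite program. Its vectors may be biased towards some alternatives in arbitrary ways, and our main observation (Lemma~\ref{lem:main}) is that a single two-dimensional event takes care of all these biases simultaneously.

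In Section~\ref{sec:hard}, we prove matching lower bounds, already for binary issues. Table~\ref{tab:results} lists the cases in which the two sides meet.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Objective & Instances & Best achievable guarantee\\
\midrule
dissatisfaction & 1-approval & ratio $\alpha_k+o(1/\ln k)$\\
satisfaction & $q=1$, fixed $c\in[1/2,1)$ & $1-(\alpha_k+o(1/\ln k))(1-c)$\\
satisfaction & $q=1$, fixed $c\in(0,1/2)$ & $\Theta\big(k^{-\gamma}(\ln k)^{(\gamma-1)/2}\big)$, $\gamma=\frac1c-2$\\
satisfaction & $q=1$, binary, $c\to0$, $ck\to\infty$ & $(ck)^{-(1+o(1))/c}$\\
satisfaction & fixed $q\ge2$ and $c\in(1-\frac1{6q},1)$ & $k^{-(q-1)(1-c)/c+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Summary of results. Each request approves at most $q$ combinations, and some outcome satisfies a fraction $c$ of the requests. Optimality is under the UGC, and in the last row it also requires a Hadamard matrix of order $q$.}\label{tab:results}
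\end{table}

\paragraph{Related Work.} Conditional approval voting has also been studied with respect to proportionality (Brill, Markakis, Papasotiropoulos, \& Peters, 2023) and exact algorithms (Amanatidis, Lampis, Markakis, \& Papasotiropoulos, 2024).

The problem \textsc{min sat} was introduced by Kohli, Krishnamurti, and Mirchandani (1994). Marathe and Ravi (1996) showed that, with unbounded clause length, it is equivalent to \textsc{vertex cover}. Avidor and Zwick (2005) used semidefinite programming to obtain the ratios $1.1037$ for $k=2$ and $1.2136$ for $k=3$. Our asymptotic results do not improve these two. \textsc{Vertex cover} in graphs of maximum degree $k$ is the special case of \mksat\ in which each variable occurs twice. Its threshold under the UGC is $2-(2+o(1))\ln\ln k/\ln k$ (Halperin, 2002; Austrin, Khot, \& Safra, 2011), which is the best earlier lower bound for large $k$ that we know of. Halperin's guarantee does not carry over to \mksat, where a clause can conflict with arbitrarily many others. Indeed, our results show that the two thresholds differ.

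For \mkand, the ratio $\Omega(k/2^k)$ is due to Charikar, Makarychev, and Makarychev (2009). It is optimal up to a constant factor (Samorodnitsky \& Trevisan, 2009; Chan, 2016), but in the hard instances only a fraction of order $1/k$ is satisfiable. The best guarantee as a function of the optimum was determined for \textsc{max cut} by O'Donnell and Wu (2008). Raghavendra (2008) showed that under the UGC it is given by a semidefinite program for every fixed constraint satisfaction problem, but his theorem does not provide its value. In the language of probabilistically checkable proofs, a request with $q$ approved combinations is a test with $\log_2q$ free bits. Bansal and Khot (2009) constructed a long code test with one free bit, almost perfect completeness and arbitrarily small soundness. The last row of Table~\ref{tab:results} says how fast the soundness of such proof systems can decrease with the number of queries.

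Our basic rounding is the one that Charikar et al.\ (2009) designed for almost satisfiable constraints on two variables. Brakensiek, Ciardo, Guruswami, Potechin, and \v{Z}ivn\'y (2026) analyzed it for further almost satisfiable problems. What is new here is its analysis for long conjunctions, together with a stepwise variant. Our reduction follows the scheme of Khot, Kindler, Mossel, and O'Donnell (2007), and it uses Hadamard matrices as Austrin and Mossel (2009) do. Its Gaussian analysis is close to that of the ``It Ain't Over Till It's Over'' theorem (Mossel, O'Donnell, \& Oleszkiewicz, 2010).

\section{Formal Background}\label{sec:prelims}

There are $n$ voters and $m$ issues $I_1,\dots,I_m$, with finite domains $D_1,\dots,D_m$. An \emph{outcome} is an element of $D_1\times\dots\times D_m$.

\paragraph{Voting Format.} Each voter has a directed \emph{dependency graph} on the issues. For each issue $I_j$, she lists the combinations of alternatives for $I_j$ and its in-neighbors that she approves. We call this part of her ballot a \emph{request}. Thus a request $C$ consists of a scope $S_C\subseteq[m]$ and a set $A_C\subseteq\prod_{j\in S_C}D_j$. An outcome \emph{satisfies} $C$ if its restriction to $S_C$ lies in $A_C$. Throughout, all in-degrees are at most $k-1$, so that $|S_C|\le k$.

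A request is \emph{trivial} if it approves every combination or none. Trivial requests add the same amount to the cost of every outcome, so an approximation ratio obtained without them remains valid with them. We discard them from now on.

\begin{definition}
An instance is \emph{1-approval} if $|A_C|=1$ for every request with $|S_C|\ge2$. It is \emph{strictly $q$-approval} if $|A_C|\le q$ for every request.
\end{definition}

The first notion extends that of Markakis and Papasotiropoulos (2022) to all in-degrees and domains. Like theirs, it leaves unconditional ballots unrestricted. For binary issues, it coincides with being strictly 1-approval.

\paragraph{Voting Rule.} The \emph{cost} of an outcome is the number of requests that it does not satisfy. Its \emph{satisfaction} is the fraction of requests that it does satisfy.

\begin{center}
\begin{tabular}{lp{10cm}}
\toprule
\multicolumn{2}{c}{\textsc{conditional minisum (cms)}}\\
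\midrule
\textbf{Given:} & The conditional approval ballots of $n$ voters over $m$ issues.\\
\textbf{Output:} & An outcome of minimum cost. This cost is denoted by $\opt$.\\
\bottomrule
\end{tabular}
\end{center}

In \mksat\ we are given a list of clauses with at most $k$ literals each, and we wish to satisfy as few of them as possible. A binary 1-approval request is a conjunction of literals, and it is unsatisfied exactly when the clause formed by their negations is satisfied. Conversely, a clause can be represented by a voter who is indifferent on all issues but one. Hence binary 1-approval \cms\ is \mksat. Already with two approved combinations, \cms\ contains \textsc{min-uncut} and has no constant ratio under the UGC (Khot, 2002). For $q\ge2$ we therefore measure satisfaction only.

\begin{example}
A town decides on a tram line ($t$), a pedestrian zone ($z$) and a car park ($p$). The first voter submits $\{tz:\overline p\}$, the second $\{\overline t:p\}$ and the third $\{z\}$, and they are otherwise indifferent. The requests are $t\wedge z\wedge\overline p$, $\ \overline t\wedge p$ and $z$. The outcome $tz\overline p$ is optimal, with cost $1$ and satisfaction $2/3$.
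\end{example}

Finally, let $\phi$ be the standard normal density and let $Q(t)=\int_t^\infty\phi$. We use the standard estimates
\begin{equation}\label{eq:mills}
\frac{\phi(t)}{t+1/t}\le Q(t)\le\min\Big\{\frac{\phi(t)}t,\ \frac12e^{-t^2/2}\Big\}\qquad(t>0).
\end{equation}
We write $L=\ln k$, and we define $T$ by $Q(T)=1/(2L)$. By \eqref{eq:mills}, we have $T\sim\sqrt{2\ln L}$ and $T^2/2=\ln(2L)-\ln(T\sqrt{2\pi})+o(1)$. Comparing with \eqref{eq:alpha} gives
\begin{equation}\label{eq:T}
\alpha_k=2-\frac{T^2/2+1+o(1)}{L}.
\end{equation}

\section{Approximation Algorithms}\label{sec:alg}

We first describe the relaxation and bound the probability that our rounding satisfies a single request. We then apply this bound to each of the two objectives. All running times are polynomial in the size of the instance, even when $k$ and the domains are not fixed.

\subsection{The Relaxation and its Rounding}

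The relaxation has a unit vector $v_0$, a vector $v_{j,b}$ for each alternative $b\in D_j$, and a vector $u_{C,z}$ for each request $C$ and each $z\in A_C$. It maximizes $\sum_C c_C$, where $c_C=\sum_{z\in A_C}\|u_{C,z}\|^2$, subject to the following constraints.
\begin{itemize}
\item For each $j$, the vectors $v_{j,b}$ are pairwise orthogonal and sum to $v_0$.
\item For each $C$, the vectors $u_{C,z}$ are pairwise orthogonal.
\item For $j\in S_C$, the product $\ip{u_{C,z}}{v_{j,b}}$ equals $\|u_{C,z}\|^2$ if $b=z_j$, and it equals $0$ otherwise.
\end{itemize}
Each outcome yields a feasible solution with all vectors in $\{0,v_0\}$, in which $c_C$ indicates whether $C$ is satisfied. So an optimal solution has $\sum_C(1-c_C)\le\opt$.\footnote{As usual, we treat the optimal vectors and the Gaussian samples as exact. The numerical errors can be made exponentially small and are absorbed by our error terms. For Theorem~\ref{thm:min}, note that $\opt$ is an integer and that a 1-approval instance with $\opt=0$ can be solved issue by issue.}

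We call $c_C$ the \emph{mass} of $C$, and $p_{j,b}=\|v_{j,b}\|^2$ the \emph{mass} of $b$. The constraints imply that $p_j$ is a probability distribution on $D_j$, that $\ip{u_{C,z}}{v_0}=\|u_{C,z}\|^2$, and that $c_C\le1$. By the Cauchy--Schwarz inequality, $\|u_{C,z}\|^2\le p_{j,z_j}$ for every $j\in S_C$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Parameters: a drift $a>0$ and a threshold $h>0$.
\begin{enumerate}
\item Solve the relaxation. Call an alternative \emph{heavy} if its mass is at least $h$.
\item Draw a standard Gaussian vector $g$ in the orthogonal complement of $v_0$, and let $r=g+av_0$. An alternative $b\in D_j$ \emph{passes} if it is heavy and $\ip{r}{2v_{j,b}-v_0}>0$.
\item For each issue $I_j$, select the first alternative that passes. If none passes, draw an alternative from $p_j$.
\end{enumerate}}}
\medskip

Fix a request $C$ and a combination $z\in A_C$ with $\|u_{C,z}\|^2\ge h$, so that all alternatives $z_j$ are heavy. The \emph{test vectors} of $z$ are the vectors $\pm(2v_{j,b}-v_0)$ with $j\in S_C$ and $b$ heavy, where the sign is positive exactly when $b=z_j$. The constraints show that every test vector $x$ satisfies
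\begin{equation}\label{eq:test}
\|x\|=1,\qquad \ip{x}{u_{C,z}}=\|u_{C,z}\|^2,\qquad \ip{x}{u_{C,z'}}=\pm\|u_{C,z'}\|^2\quad(z'\in A_C).
\end{equation}
If $\ip rx>0$ for all test vectors, then $z_j$ is the only passing alternative of $I_j$ for each $j\in S_C$, and $C$ is satisfied.

\begin{lemma}\label{lem:main}
Let $C$ be a request with a single approved combination, mass $c\ge h$, and at most $K$ test vectors. If $c=1$, then Algorithm 1 always satisfies $C$. Otherwise, for every $\tau>0$, it satisfies $C$ with probability at least
\[
(1-2Q(\tau))^K\,Q(t),\qquad\text{where}\quad t=\frac{a(1-2c)+(1-c)\tau^2/a}{2\sqrt{c(1-c)}}.
\]
\end{lemma}

\begin{proof}
Let $u$ be the vector of the approved combination. If $c=1$, then $u$ and all test vectors equal $v_0$, and $\ip r{v_0}=a>0$.

Otherwise let $w=v_0-u$. This vector is orthogonal to $u$, and $\|w\|^2=1-c$. By \eqref{eq:test}, each test vector can be written as
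\[
x=u+\mu_xw+x^\perp,\qquad \|x^\perp\|^2=(1-c)(1-\mu_x^2),
\]
where $x^\perp$ is orthogonal to $u$ and $w$, and $\mu_x\in[-1,1]$. Let $A=\ip ru$ and $B=\ip rw$, and consider the events
\[
\mathcal E_1:\ |\ip g{x^\perp}|\le\tau\|x^\perp\|\ \text{ for all test vectors }x,
\qquad
\mathcal E_2:\ A^2-B^2>(1-c)\tau^2 .
\]
They depend on the projections of $g$ to orthogonal subspaces, so they are independent.

The inequality of \v{S}id\'ak (1967) states that centered, jointly Gaussian variables $Z_i$ satisfy $\Pr[\,|Z_i|\le\tau_i\text{ for all }i\,]\ge\prod_i\Pr[\,|Z_i|\le\tau_i\,]$. Hence $\Pr[\mathcal E_1]\ge(1-2Q(\tau))^K$. Next, $A+B=a$ and $A-B=2\ip gu-a(1-2c)$, where $\ip gu$ is a centered Gaussian of variance $c(1-c)$. Since $A^2-B^2=a(A-B)$, we get $\Pr[\mathcal E_2]=Q(t)$.

Suppose that both events occur. Then $A+B$ and $A-B$ are positive, so $A>0$. For every test vector, the Cauchy--Schwarz inequality gives
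\[
|\mu_xB+\ip g{x^\perp}|\le|\mu_x|\,|B|+\sqrt{1-\mu_x^2}\;\tau\sqrt{1-c}\le\sqrt{B^2+(1-c)\tau^2}<A .
\]
Therefore $\ip rx=A+\mu_xB+\ip g{x^\perp}>0$, whatever the value of $\mu_x$.
\end{proof}

\subsection{Minimizing Dissatisfaction}

A ratio of $2$ is easy to obtain, because the 1-approval requests of mass above $1/2$ can be satisfied together. The difficulty lies with the requests whose mass is slightly below $1/2$, and we tune the drift to them.

\begin{theorem}\label{thm:min}
There is a randomized polynomial time algorithm that, on every 1-approval \cms\ instance with in-degrees at most $k-1$ and arbitrary domains, returns an outcome of expected cost at most $(\alpha_k+o(1/\ln k))\cdot\opt$. In particular, this ratio is achievable for \mksat.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$, and let
\[
\delta=\frac{T^2/2+1-\eta}{L},\qquad\alpha=2-\delta .
\]
By \eqref{eq:T}, it suffices to achieve the ratio $\alpha$ for all sufficiently large $k$. We run Algorithm 1 with
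\[
h=2/5,\qquad K=2k,\qquad\tau=\sqrt{2\ln K},\qquad a=\tau^2/T .
\]
Each issue has at most two heavy alternatives, so $K$ bounds the number of test vectors. We have $2L\le\tau^2\le2L+2$ and $T\le a\delta\le(1+o(1))T$. Moreover, \eqref{eq:mills} gives $(1-2Q(\tau))^K\ge1-2KQ(\tau)\ge1-1/\tau$.

We show that a request of mass $c$ is satisfied with probability at least $1-\alpha(1-c)$. Summing over the requests then bounds the expected cost by $\alpha\sum_C(1-c_C)\le\alpha\cdot\opt$.

Consider first a request with one approved combination, and put $\beta=1-2c$. The required probability is $(\delta-\alpha\beta)/2$, and the quantity in Lemma~\ref{lem:main} is
\[
t=\frac{a\beta+(1+\beta)T/2}{\sqrt{1-\beta^2}} .
\]
If $\beta\ge\delta$, there is nothing to prove. Otherwise $c\ge h$, so the lemma applies, and we distinguish three cases.

\begin{description}
\item[Case A: $|\beta|<\delta$.] Let $\xi=\tau^2\beta-T^2/2$, so that $|\xi|=O(T^2)$ and $a\beta=T/2+\xi/T$. Since $\delta=O(T^2/L)$ and $T^4/L\to0$, we have, uniformly in $\beta$,
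\begin{equation}\label{eq:window}
\tau^2\cdot\frac{\delta-\alpha\beta}2=1-\eta-\xi+o(1),\qquad T(t-T)=\xi+o(1).
\end{equation}
If $\xi\ge1$, the required probability is negative. If $t\le0$, the lemma gives probability at least $1/4$, while at most $2\delta$ is required. So assume that $\xi<1$ and $t>0$. The function $Q$ is convex on $[0,\infty)$, and $TQ(T)\le\phi(T)\le(T+1/T)Q(T)$ by \eqref{eq:mills}. Hence
\[
Q(t)\ge Q(T)-\phi(T)(t-T)\ge Q(T)\,(1-\xi-o(1)).
\]
Now $\tau^2Q(T)\ge1$ and $|\xi|/\tau\to0$. The probability of success is therefore at least $(1-1/\tau)Q(t)\ge(1-\xi-o(1))/\tau^2$, which suffices by \eqref{eq:window}.

\item[Case B: $-1/2\le\beta\le-\delta$.] Here $a\beta\le-T$, so $t\le-T/2$ and the probability of success is $1-o(1)$. At most $(1+\delta)/2$ is required.

\item[Case C: $\beta<-1/2$.] We may assume that $c<1$. Apply Lemma~\ref{lem:main} with $a/(2\sqrt{1-c})$ in place of $\tau$, which gives $t\le-a/(8\sqrt{1-c})$. By \eqref{eq:mills}, the probability of failure is at most
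\[
(K+1)\,e^{-a^2/(128(1-c))}\le(K+1)\,e^{-a^2/128}\,(1-c)\le1-c .
\]
The first inequality uses $e^{-y/x}\le xe^{-y}$ for $y\ge1$ and $0<x\le1$. The second uses $a^2/L\to\infty$.
\end{description}

It remains to treat an unconditional request $C$ on an issue $I_j$ with several approved alternatives. Its mass is at most $\sum_{b\in A_C}p_{j,b}$. It therefore suffices to show that each alternative of mass $p$ is selected with probability at most $\alpha p$, and to sum over the alternatives outside $A_C$. Let $\omega$ be the probability that the alternative passes. It is selected with probability at most $\omega+(1-\omega)p$, so we need
\[
\omega(1-p)\le(1-\delta)p .
\]
For $p<2/5$ we have $\omega=0$. For $2/5\le p\le1/2$ we have $\omega\le1/2$, so the left side is at most $3/10$. For $p\ge1/\alpha$ the inequality holds even with $\omega=1$. Finally, if $1/2<p<1/\alpha$, then $2p-1<\delta/\alpha$, and
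\[
1-\omega=Q\Big(\frac{a(2p-1)}{2\sqrt{p(1-p)}}\Big)\ge Q\big((\tfrac12+o(1))T\big)=L^{-1/4-o(1)}\ge\delta .
\]
Together with $1-p<p$, this completes the proof.
\end{proof}

\subsection{Maximizing Satisfaction}

In a divided electorate, even the best outcome may satisfy well under half of the requests. Every outcome then meets the ratio of Theorem~\ref{thm:min}, and satisfaction is the informative measure.

\begin{theorem}\label{thm:max}
Consider strictly 1-approval instances with in-degrees at most $k-1$, in which some outcome has satisfaction at least $c$. A randomized polynomial time algorithm achieves expected satisfaction at least
\begin{enumerate}
\item[(a)] $1-(\alpha_k+o(1/\ln k))(1-c)$, for fixed $c\in[1/2,1)$;
\item[(b)] $\Omega\big(k^{-\gamma}(\ln k)^{(\gamma-1)/2}\big)$ with $\gamma=1/c-2$, for fixed $c\in(0,1/2)$;
\item[(c)] $(ck)^{-(1+o(1))/c}$, if the issues are binary, $c=c(k)\to0$ and $ck\to\infty$.
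\end{enumerate}
In (a) and (b) the domains are arbitrary, and the constant in (b) depends only on $c$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:min}. For the other parts, note that the average mass of a request is at least $c$. Given $\bar c\in(0,1/2)$, we use the drift $a=a_0\tau$ with $a_0=\sqrt{(1-\bar c)/(1-2\bar c)}$. For a request of mass $x$, the quantity $t$ in Lemma~\ref{lem:main} is then $\tau f(x)$, where
\[
f(x)=\frac12\Big(a_0+\frac1{a_0}\Big)\sqrt{\frac{1-x}x}-\frac{a_0}2\sqrt{\frac x{1-x}} .
\]
We have $f'<0$ on $(0,1)$, $f>0$ on $(0,1/2]$, and $f(\bar c)=\sqrt{1/\bar c-2}$.

For (b), take $\bar c=c$, $h=c/2$ and $K=\lceil2/c\rceil k$, and define $\tau$ by $Q(\tau)=1/(4K)$. A request of mass $x\in[h,1)$ is satisfied with probability at least $\psi(x)/2$, where $\psi(x)=Q(\tau f(x))$. Let $\ell$ be the tangent line of $\psi$ at $c$. By \eqref{eq:mills}, its slope is positive and of order $\tau^2\psi(c)$. We claim that, for large $k$, a request of any mass $x\in[0,1]$ is satisfied with probability at least $\ell(x)/2$. Fix $\eta>0$ such that $J=[c-\eta,c+\eta]$ lies in $[c/2,1/2]$.
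\begin{itemize}
\item On $J$ we have $\psi''=\phi(\tau f)\,\big(\tau^3f\,(f')^2-\tau f''\big)>0$ for large $\tau$, so $\psi\ge\ell$.
\item To the left of $J$, the line $\ell$ is negative.
\item To the right of $J$, the probability is at least $\psi(c+\eta)/2=e^{\Omega(\tau^2)}\psi(c)$, whereas $\ell(1)=O(\tau^2\psi(c))$.
\end{itemize}
This proves the claim. By averaging, the expected satisfaction is at least $\ell(c)/2=Q(\tau\sqrt\gamma)/2$. By \eqref{eq:mills} we have $e^{-\tau^2/2}=\Theta(\tau/k)$ and $\tau=\Theta(\sqrt{\ln k})$. Hence $Q(\tau\sqrt\gamma)=\Theta(k^{-\gamma}\tau^{\gamma-1})$, as required.

For (c), let $\lambda=\ln(ck)$, and take $\bar c=h=c(1-1/\lambda)$, $K=2k$ and $\tau=\sqrt{2\lambda}$. At least a fraction $c-\bar c=c/\lambda$ of the requests have mass at least $\bar c$. Since $f$ is decreasing and $2Q(\tau)\le1/(ck)$, each of them is satisfied with probability at least
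\[
\Big(1-\frac1{ck}\Big)^{2k}Q\big(\sqrt{2\lambda/\bar c}\,\big)=e^{-(1+o(1))\lambda/c}.
\]
The factor $c/\lambda$ is absorbed by the error term.
\end{proof}

\subsubsection{Generalization to more approved combinations}

We now allow each request to approve up to $q$ combinations. The vectors of a request span a space of bounded dimension, so we can prescribe the position of the Gaussian vector in this whole space. To reach the optimal exponent, we also replace the linear drift by a step function.

\begin{theorem}\label{thm:q}
Fix $q\ge2$ and $c\in(0,1)$. Consider strictly $q$-approval instances with in-degrees at most $k-1$ and arbitrary domains, in which some outcome has satisfaction at least $c$. A randomized polynomial time algorithm achieves expected satisfaction at least $k^{-(q-c)(1-c)/c-o(1)}$. If $c>1-1/(6q)$, it achieves $k^{-(q-1)(1-c)/c-o(1)}$.
\end{theorem}

\begin{proof}
Fix $\bar c\in(0,c)$, with $\bar c>1-1/(6q)$ for the second claim. At least a fraction $c-\bar c$ of the requests have mass at least $\bar c$. We show that each of them is satisfied with the claimed probability, with $\bar c$ in place of $c$. This suffices, because $\bar c$ can be arbitrarily close to $c$.

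Let $h=\bar c/q$ and $K=\lceil q/\bar c\rceil k$. Define $\tau$ by $Q(\tau)=1/(4K)$, and let $a=\tau\sqrt{1-\bar c}+2$, so that
\begin{equation}\label{eq:a}
a^2/2=(1-\bar c+o(1))\ln k .
\end{equation}
We change Step 2 of Algorithm 1 as follows. The vector $g$ is now a standard Gaussian in the whole space. A heavy alternative with $x=2v_{j,b}-v_0$ passes if $\ip gx+a\,\theta(\ip x{v_0})>0$. One fair coin decides whether $\theta$ is the identity or the function that rounds to the nearest multiple of $1/q$, with ties broken towards zero. Both functions are odd. So a request is satisfied whenever $\ip gx+a\,\theta(\ip x{v_0})>0$ for all test vectors of one of its combinations.

Fix a request $C$ with $c_C\ge\bar c$. Denote its vectors by $u_1,u_2,\dots$ and their squared norms by $c_1\ge c_2\ge\cdots$. Then $c_1\ge h$. We use the test vectors of the first combination, of which there are at most $K$. Let $H$ be the span of $v_0$ and the vectors $u_i$.

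\medskip\noindent\textbf{Claim.} \emph{Fix $\theta$, and suppose that $y\in H$ satisfies $\ip yx+a\,\theta(\ip x{v_0})\ge a$ for every test vector $x$. Then $C$ is satisfied with probability $\Omega(e^{-\|y\|^2/2})$.}
\medskip

To prove the claim, let $x^\perp$ be the component of $x$ orthogonal to $H$. By \eqref{eq:test}, $\|x^\perp\|^2\le1-c_C$. So with probability at least $1/2$, all test vectors satisfy $|\ip g{x^\perp}|\le\tau\sqrt{1-\bar c}=a-2$. Independently of this, the projection of $g$ to $H$ lies in the unit ball around $y$ with probability $\Omega(e^{-\|y\|^2/2})$. Indeed, $\dim H\le q+1$, and translating a centrally symmetric set by $y$ multiplies its Gaussian measure by at least $e^{-\|y\|^2/2}$. When both events occur, $\ip gx+a\,\theta(\ip x{v_0})\ge a-1-(a-2)>0$ for all test vectors, which proves the claim.

When $\theta$ is the identity, the vector $y=a(u_1/c_1-v_0)$ meets the hypothesis of the claim, and
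\begin{equation}\label{eq:linear}
\|y\|^2=a^2(1/c_1-1)\le a^2(q/\bar c-1).
\end{equation}
Together with \eqref{eq:a}, this proves the first bound of the theorem.

For the second bound, we need a vector with $\|y\|^2\le a^2(q-1)/c_C$ for one of the two choices of $\theta$. Let $\varepsilon=1-c_C<1/(6q)$. By \eqref{eq:linear}, we are done unless $c_1<c_C/(q-\varepsilon)$. In that case $C$ has exactly $q$ combinations, and their masses are nearly equal. Write $c_i=(1+e_i)c_C/q$. Then
\[
\sum_ie_i=0,\qquad-(q-1)e_1\le e_i\le e_1,\qquad0\le(q-1)e_1\le\varepsilon,
\]
and consequently $\sum_i|e_i|\le2\varepsilon$.

For a test vector $x$, write $\ip x{u_i}=\sigma_ic_i$ with $\sigma_i=\pm1$ and $\sigma_1=1$, and let $\bar\sigma=\frac1q\sum_i\sigma_i$. The vectors $v_0-\sum_iu_i$ and $x-\sum_i\sigma_iu_i$ are orthogonal to every $u_i$ and have squared norm $\varepsilon$. Hence
\[
|\ip x{v_0}-\bar\sigma|\le\varepsilon+\Big|\sum_i\sigma_ic_i-\bar\sigma\Big|\le2\varepsilon+\frac1q\sum_i|e_i|\le3\varepsilon<\frac1{2q}.
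\]
The step function therefore gives $\theta(\ip x{v_0})=\bar\sigma$.

If $q=2$, take $y=a(u_1-u_2)/c_C$, which has $\|y\|^2=a^2/c_C$. For $\sigma_2=-1$ we have $\ip yx=a$ and $\bar\sigma=0$. For $\sigma_2=1$ we have $\ip yx\ge0$ and $\bar\sigma=1$. So the claim applies.

If $q\ge3$, take $y=a\big(u_1/c_1-\frac1q\sum_iu_i/c_i\big)$. Then $\ip yx=a(1-\bar\sigma)$, so the claim applies, and
\[
\|y\|^2=\frac{a^2}{c_C}\Big(\frac{q-2}{1+e_1}+\frac1q\sum_i\frac1{1+e_i}\Big).
\]
The first term in the parentheses is at most $q-2-e_1/2$. For the second, summing the inequalities $(e_1-e_i)(e_i+(q-1)e_1)\ge0$ gives $\frac1q\sum_ie_i^2\le(q-1)e_1^2\le\varepsilon e_1$. Since $1/(1+e_i)\le1-e_i+2e_i^2$, this term is at most $1+2\varepsilon e_1\le1+e_1/2$. The two terms sum to at most $q-1$, as required.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We now prove the matching lower bounds. Throughout this section the issues are binary, and $k$ is a constant within each reduction. A family of instances is \emph{$(c,s)$-hard} if it is NP-hard to distinguish instances in which some outcome has satisfaction at least $c$ from instances in which every outcome has satisfaction at most $s$. Such a result also limits randomized algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

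\subsection{A Reduction from Unique Games}

A \emph{unique game} consists of a bipartite graph $(U,W,E)$, in which all vertices of $U$ have the same degree, and a permutation $\pi_e$ of $[R]$ for each edge $e$. A labeling $\lambda:U\cup W\to[R]$ satisfies the edge $e=(u,w)$ if $\pi_e(\lambda(u))=\lambda(w)$. The UGC (Khot, 2002), in the form used by Khot et al.\ (2007), is the following statement. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies a fraction $1-\zeta$ of the edges from games where no labeling satisfies more than a fraction $\zeta$.

Let $\mu$ be a distribution on $\{-1,1\}^k$ with mean zero. We write $X_1,\dots,X_k\in\{-1,1\}^R$ for the rows of a $k\times R$ matrix whose columns are independent samples from $\mu$. We define $G_1,\dots,G_k\in\R^R$ in the same way, from the centered Gaussian distribution with the same covariance as $\mu$. The \emph{influence} of the variable $l$ on a multilinear polynomial $p=\sum_S\hat p(S)\prod_{j\in S}x_j$ is $\sum_{S\ni l}\hat p(S)^2$. We use two known results.

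\begin{fact}[Invariance principle; Mossel, 2010; Isaksson \& Mossel, 2012]\label{fact:inv}
Given $\mu$, a Lipschitz function $\Psi:\R^k\to\R$, an integer $d$ and $\varepsilon>0$, there is $\kappa>0$, independent of $R$, with the following property. If $p_1,\dots,p_k$ are multilinear polynomials of degree at most $d$, with $\sum_S\hat p_i(S)^2\le1$ and with all influences at most $\kappa$, then
\[
\big|\E\,\Psi(p_1(X_1),\dots,p_k(X_k))-\E\,\Psi(p_1(G_1),\dots,p_k(G_k))\big|\le\varepsilon .
\]
\end{fact}

\begin{fact}[Borell, 1985; see also Mossel, 2010]\label{fact:borell}
Let $G$ and $G'$ be standard Gaussian vectors in $\R^R$ whose coordinate pairs are independent and jointly Gaussian, with a common correlation in $[0,1)$. Among all $f,f':\R^R\to[0,1]$ with prescribed means, $\E[f(G)f'(G')]$ is maximized by indicators of halfspaces of the form $\{x:x_1\ge b\}$.
\end{fact}

For $P\subseteq\{-1,1\}^k$, let $\tilde P(y)=\sum_{z\in P}\prod_i\frac{1+z_iy_i}2$, and define
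\[
\mathrm{val}(P,\mu)=\sup\ \E\,\tilde P\big(F_1(G_1),\dots,F_k(G_k)\big),
\]
where the supremum is over all $R$ and all odd measurable functions $F_i:\R^R\to[-1,1]$. The next lemma is the standard long code reduction, which we include for completeness.

\begin{lemma}\label{lem:ug}
Assume the UGC. Let $P$ be a nonempty proper subset of $\{-1,1\}^k$, and let $\mu$ have mean zero and rational probabilities. For every $\varepsilon>0$, strictly $|P|$-approval instances with in-degrees at most $k-1$ are $(\mu(P)-\varepsilon,\ \mathrm{val}(P,\mu)+\varepsilon)$-hard.
\end{lemma}

\begin{proof}
Let $\Psi$ be the function that clips each coordinate to $[-1,1]$ and then applies $\tilde P$. It takes values in $[0,1]$ and is $1$-Lipschitz in each coordinate. Choose a rational $\eta\in(0,1)$ with $k\eta\le\varepsilon/2$, and then $d$ with $k(1-\eta)^d\le\varepsilon/3$. Let $\kappa$ be given by Fact~\ref{fact:inv} for the error $\varepsilon/3$. Finally, choose $\zeta<\min\{\varepsilon/(2k),\ \varepsilon\kappa^2/(12kd)\}$.

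Given a unique game, we create a binary issue for each $i\in[k]$, each $w\in W$ and each $x\in\{-1,1\}^R$ with $x_1=1$. An outcome thus specifies odd functions $f_{i,w}:\{-1,1\}^R\to\{-1,1\}$. We generate a random request as follows.
\begin{enumerate}
\item Choose $u\in U$ uniformly, and then $k$ independent uniform edges $e_i=(u,w_i)$ at $u$.
\item Sample $X_1,\dots,X_k$. Obtain $Y_i$ from $X_i$ by replacing each coordinate with a uniform sign, independently with probability $\eta$.
\item Request that $\big(f_{i,w_i}(Y_i\circ\pi_{e_i}^{-1})\big)_{i\in[k]}\in P$.
\end{enumerate}
The request involves $k$ distinct issues and approves $|P|$ combinations. It is cast by a voter for whom the last of these issues depends on the others, and who is indifferent on every other issue. The probabilities of the requests have a common denominator of polynomial size, so we can realize this distribution with polynomially many voters.

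Suppose that a labeling $\lambda$ satisfies a fraction $1-\zeta$ of the edges, and let $f_{i,w}(x)=x_{\lambda(w)}$. A request is satisfied if $\lambda$ satisfies its $k$ edges, column $\lambda(u)$ of the matrix lies in $P$, and no entry of this column is replaced. The satisfaction is thus at least $\mu(P)-k\zeta-k\eta\ge\mu(P)-\varepsilon$.

For the reverse direction, suppose that some outcome has satisfaction above $\mathrm{val}(P,\mu)+\varepsilon$. Let $g_{i,u}(x)$ be the expectation of $f_{i,w_i}(Y_i\circ\pi_{e_i}^{-1})$ given $u$ and $X_i=x$. By conditional independence, the satisfaction equals
\[
\E_u\,\E\,\Psi\big(g_{1,u}(X_1),\dots,g_{k,u}(X_k)\big).
\]
The function $g_{i,u}$ is odd, and its Fourier coefficients are
\[
\hat g_{i,u}(S)=(1-\eta)^{|S|}\,\E_{e=(u,w)}\,\hat f_{i,w}(\pi_e(S)).
\]
Let $p_{i,u}$ be its part of degree at most $d$. This is an odd polynomial within $L_2$-distance $(1-\eta)^d$ of $g_{i,u}$. If all influences of $p_{1,u},\dots,p_{k,u}$ are at most $\kappa$, then the choice of $d$ and Fact~\ref{fact:inv} show that the term of $u$ is at most $\mathrm{val}(P,\mu)+2\varepsilon/3$. Hence there is an index $i$ such that, for at least a fraction $\varepsilon/(3k)$ of the vertices $u$, some variable $\lambda(u)$ has influence above $\kappa$ on $p_{i,u}$.

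For $w\in W$, let $L_w$ be the set of all $l$ with $\sum_{S\ni l,\,|S|\le d}\hat f_{i,w}(S)^2\ge\kappa/2$. Then $|L_w|\le2d/\kappa$. For each of the above vertices $u$, Jensen's inequality and averaging show that $\pi_e(\lambda(u))\in L_w$ for at least a fraction $\kappa/2$ of its edges $e=(u,w)$. Label each $w$ with a random element of $L_w$, and label all remaining vertices arbitrarily. In expectation this satisfies at least a fraction $\varepsilon\kappa^2/(12kd)>\zeta$ of the edges.
\end{proof}

We next bound the Gaussian value. Let $M_k$ be the maximum of $k$ independent standard normal variables, and let
\[
\Lambda_k(\gamma)=\E\,Q(\sqrt\gamma\,M_k)\qquad(\gamma>0).
\]
The following lemma is a form of the inequality for exchangeable Gaussians of Isaksson and Mossel (2012).

\begin{lemma}\label{lem:gauss}
Let $k\ge2$, and suppose that any two coordinates of $\mu$ have correlation $\rho\in(0,1)$. Then all odd functions $F_i:\R^R\to[-1,1]$ satisfy $\E\prod_i\frac{1+F_i(G_i)}2\le\Lambda_k\big(\frac{1-\rho}\rho\big)$.
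\end{lemma}

\begin{proof}
Write $G_i=\sqrt\rho\,G+\sqrt{1-\rho}\,G_i'$, with independent standard Gaussian vectors $G,G_1',\dots,G_k'$. Let $Z_i=\E[(1+F_i(G_i))/2\mid G]$. The left side equals $\E\prod_iZ_i$, which is at most $\max_i\E Z_i^k$ by H\"older's inequality.

Let $Z$ be the conditional probability, given $G$, that the first coordinate of $G_1$ is positive. Each function $(1+F_i)/2$ has mean $1/2$. Apply Fact~\ref{fact:borell} to this function and to the indicator of the event $Z_i>\nu$, which is a function of $G$. We obtain $\E(Z_i-\nu)_+\le\E(Z-\nu)_+$ for every $\nu\in[0,1]$. Integrating against $k(k-1)\nu^{k-2}\,d\nu$ gives $\E Z_i^k\le\E Z^k$. Finally, $\E Z^k$ is the probability that the first coordinates of $G_1,\dots,G_k$ are all positive, which equals $\Lambda_k((1-\rho)/\rho)$.
\end{proof}

\begin{proposition}\label{prop:gap}
Assume the UGC, let $\varepsilon>0$, and consider binary instances with in-degrees at most $k-1$.
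\begin{enumerate}
\item[(i)] If $k\ge2$ and $c\in(0,1/2)$, then 1-approval instances are $(c,\ \Lambda_k(1/c-2)+\varepsilon)$-hard.
\item[(ii)] Suppose that a Hadamard matrix of order $q\ge2$ exists, that $k'=\lfloor k/(q-1)\rfloor\ge2$, and that $c\in(0,1)$. Then strictly $q$-approval instances are $(c,\ q\,\Lambda_{k'}(1/c-1)^{q-1}+\varepsilon)$-hard.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\Lambda_k$ is continuous. We may therefore replace $c$ by a slightly larger rational number, which also absorbs the loss in the first parameter in Lemma~\ref{lem:ug}.

For (i), let $P$ contain only the all-ones vector. The distribution $\mu$ outputs this vector with probability $c$. Otherwise it outputs independent signs with mean $-c/(1-c)$. Each coordinate has mean zero, and any two have correlation $\rho=c+c^2/(1-c)=c/(1-c)$. Since $\mu(P)\ge c$ and $(1-\rho)/\rho=1/c-2$, Lemmas~\ref{lem:ug} and~\ref{lem:gauss} give the claim.

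For (ii), normalize the Hadamard matrix so that its first column is constant. Delete this column, and replace each of the others by a block of $k'$ copies. Let $P$ be the set of the $q$ rows, which have length $(q-1)k'\le k$. The distribution $\mu$ outputs a uniform element of $P$ with probability $c$, and otherwise it outputs independent uniform signs. Each coordinate has mean zero. Two coordinates have correlation $c$ if they lie in the same block, and correlation $0$ otherwise. The Gaussian vectors of different blocks are therefore independent. By Lemma~\ref{lem:gauss}, applied within each block to the odd functions $z_iF_i$, each $z\in P$ contributes at most $\Lambda_{k'}(1/c-1)^{q-1}$ to $\mathrm{val}(P,\mu)$. Lemma~\ref{lem:ug} completes the proof.
\end{proof}

\subsection{Matching Lower Bounds}

It remains to estimate $\Lambda_k$.

\begin{lemma}\label{lem:lambda}
For all $\gamma,\tau>0$ we have $\Lambda_k(\gamma)\le Q(\tau\sqrt\gamma)+e^{-kQ(\tau)}$. For fixed $\gamma>0$ we have $\Lambda_k(\gamma)=O\big(k^{-\gamma}(\ln k)^{(\gamma-1)/2}\big)$.
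\end{lemma}

\begin{proof}
The first bound holds because $\Pr[M_k<\tau]=(1-Q(\tau))^k$. For the second, let $\chi(u)=u^\gamma(1+\ln(1/u))^{(\gamma-1)/2}$ for $u\in(0,1]$. We have $Q(\sqrt\gamma\,x)=O(\chi(Q(x)))$ uniformly in $x\in\R$. This follows from \eqref{eq:mills} for $x\ge1$, and it is immediate for $x<1$.

The variable $Q(M_k)$ is the minimum of $k$ independent uniform variables. So $kQ(M_k)$ has density $(1-v/k)^{k-1}\le e^{-v/2}$ on $(0,k)$. For $v$ in this interval, the numbers $1+\ln(k/v)$ and $1+\ln k$ are at least $1$ and differ by $|\ln v|$. Thus their ratio, in either order, is at most $1+|\ln v|$. It follows that
\[
\E\,\chi(Q(M_k))\le\chi(1/k)\int_0^\infty v^\gamma(1+|\ln v|)^{|\gamma-1|/2}e^{-v/2}\,dv=O(\chi(1/k)).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:minhard}
Assume the UGC. It is NP-hard to approximate \mksat, and hence binary 1-approval \cms\ with in-degrees at most $k-1$, within a ratio of $\alpha_k-o(1/\ln k)$.
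\end{theorem}

\begin{proof}
Let $\tau^2=2L-4\ln L$, $\gamma=T^2/\tau^2$ and $c^*=1/(\gamma+2)$. By \eqref{eq:mills}, we have $kQ(\tau)\ge L$ for large $k$. Lemma~\ref{lem:lambda} then gives $\Lambda_k(\gamma)\le Q(T)+1/k$. By Proposition~\ref{prop:gap}(i), the problem is $(c^*,s^*)$-hard with $s^*=1/(2L)+2/k$. It is therefore NP-hard to achieve any ratio below
\[
\frac{1-s^*}{1-c^*}=\frac{\gamma+2}{\gamma+1}\,(1-s^*)\ge2-\gamma-2s^*=2-\frac{T^2/2+1+o(1)}L .
\]
By \eqref{eq:T}, this is $\alpha_k-o(1/L)$.
\end{proof}

\begin{theorem}\label{thm:maxhard}
Assume the UGC. Binary 1-approval instances with in-degrees at most $k-1$ are $(c,s)$-hard with
\begin{enumerate}
\item[(a)] $s=1-(\alpha_k-o(1/\ln k))(1-c)$, for fixed $c\in[1/2,1)$;
\item[(b)] $s=O\big(k^{-\gamma}(\ln k)^{(\gamma-1)/2}\big)$ with $\gamma=1/c-2$, for fixed $c\in(0,1/2)$;
\item[(c)] $s=(ck)^{-(1-o(1))/c}$, if $c=c(k)\to0$ and $ck\to\infty$.
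\end{enumerate}
Moreover, fix $c\in(0,1)$ and the order $q\ge2$ of a Hadamard matrix, such as a power of two. Then binary strictly $q$-approval instances with in-degrees at most $k-1$ are $(c,\ k^{-(q-1)(1-c)/c+o(1)})$-hard.
\end{theorem}

\begin{proof}
For (a), start from the $(c^*,s^*)$-hard instances in the proof of Theorem~\ref{thm:minhard}, and note that $c^*<c$. Choose a rational $\beta$ below $(1-c)/(1-c^*)$ and within $1/k$ of it. Add voters who each have one unconditional request on a new issue, duplicating the original voters if necessary, so that the original requests form a fraction $\beta$ of all requests. The least fraction of unsatisfied requests is then either at most $\beta(1-c^*)\le1-c$, or at least $\beta(1-s^*)\ge(\alpha_k-o(1/L))(1-c)$.

Part (b) and the statement on $q$-approval instances follow from Proposition~\ref{prop:gap} and the second bound of Lemma~\ref{lem:lambda}.

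For (c), let $\lambda=\ln(ck)$ and $\tau^2=2\lambda-4\ln\lambda$. By \eqref{eq:mills}, we have $kQ(\tau)\ge\lambda/c$ for large $k$, and $Q(\tau\sqrt{1/c-2})\le e^{-(1-o(1))\lambda/c}$. The claim follows from Proposition~\ref{prop:gap}(i) and the first bound of Lemma~\ref{lem:lambda}.
\end{proof}

\section{Conclusions and Further Work}

We studied how well \cms\ can be approximated when voters declare many dependencies but approve few combinations. Under the UGC, we determined the approximation threshold of 1-approval instances, and hence of \mksat, up to $o(1/\ln k)$. We also showed that, when a constant fraction of the requests can be satisfied, the efficiently achievable satisfaction decays only polynomially in the number of dependencies. The exponent grows linearly with the number of approved combinations. For the design of ballots, this suggests that limiting the number of approved combinations matters more than limiting the number of dependencies.

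Several questions remain. Our algorithms are randomized, and deterministic versions would be preferable in elections. Our bounds are asymptotic, and we have not evaluated Lemma~\ref{lem:main} for moderate values of $k$. For Hadamard orders $q\ge2$ and $c\le1-1/(6q)$, we only know that the optimal exponent lies between $(q-1)(1-c)/c$ and $(q-c)(1-c)/c$. Finally, Theorem~\ref{thm:max}(c) is restricted to binary issues, and we do not know how the size of the domains affects this regime.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Amanatidis, G., Lampis, M., Markakis, E., \& Papasotiropoulos, G. (2024). On the tractability landscape of the conditional minisum approval voting rule. arXiv:2412.09005.
\item Austrin, P., Khot, S., \& Safra, M. (2011). Inapproximability of vertex cover and independent set in bounded degree graphs. \emph{Theory of Computing, 7}.
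\item Austrin, P., \& Mossel, E. (2009). Approximation resistant predicates from pairwise independence. \emph{Computational Complexity, 18}(2).
\item Avidor, A., \& Zwick, U. (2005). Approximating MIN 2-SAT and MIN 3-SAT. \emph{Theory of Computing Systems, 38}(3).
\item Bansal, N., \& Khot, S. (2009). Optimal long code test with one free bit. In \emph{Proceedings of FOCS}.
\item Barrot, N., \& Lang, J. (2016). Conditional and sequential approval voting on combinatorial domains. In \emph{Proceedings of IJCAI}.
\item Bertsimas, D., Teo, C.-P., \& Vohra, R. (1999). On dependent randomized rounding algorithms. \emph{Operations Research Letters, 24}(3).
\item Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 70}(1).
\item Brakensiek, J., Ciardo, L., Guruswami, V., Potechin, A., \& \v{Z}ivn\'y, S. (2026). New algorithms and hardness results for robust satisfiability of (promise) CSPs. arXiv:2602.10368.
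\item Brill, M., Markakis, E., Papasotiropoulos, G., \& Peters, J. (2023). Proportionality guarantees in elections with interdependent issues. In \emph{Proceedings of IJCAI}.
\item Chan, S. O. (2016). Approximation resistance from pairwise-independent subgroups. \emph{Journal of the ACM, 63}(3).
\item Charikar, M., Makarychev, K., \& Makarychev, Y. (2009). Near-optimal algorithms for maximum constraint satisfaction problems. \emph{ACM Transactions on Algorithms, 5}(3).
\item Halperin, E. (2002). Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. \emph{SIAM Journal on Computing, 31}(5).
\item Isaksson, M., \& Mossel, E. (2012). Maximally stable Gaussian partitions with discrete applications. \emph{Israel Journal of Mathematics, 189}.
\item Khot, S. (2002). On the power of unique 2-prover 1-round games. In \emph{Proceedings of STOC}.
\item Khot, S., Kindler, G., Mossel, E., \& O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing, 37}(1).
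\item Kohli, R., Krishnamurti, R., \& Mirchandani, P. (1994). The minimum satisfiability problem. \emph{SIAM Journal on Discrete Mathematics, 7}(2).
\item Marathe, M. V., \& Ravi, S. S. (1996). On approximation algorithms for the minimum satisfiability problem. \emph{Information Processing Letters, 58}(1).
\item Markakis, E., \& Papasotiropoulos, G. (2022). On the complexity of winner determination and strategic control in conditional approval voting. arXiv:2202.01660.
\item Mossel, E. (2010). Gaussian bounds for noise correlation of functions. \emph{Geometric and Functional Analysis, 19}(6).
\item Mossel, E., O'Donnell, R., \& Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics, 171}(1).
\item O'Donnell, R., \& Wu, Y. (2008). An optimal SDP algorithm for Max-Cut, and equally optimal long code tests. In \emph{Proceedings of STOC}.
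\item OpenAI (2026). The Unique Games Theorem. Preprint, \texttt{github.com/openai/math}.
\item Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In \emph{Proceedings of STOC}.
\item Samorodnitsky, A., \& Trevisan, L. (2009). Gowers uniformity, influence of variables, and PCPs. \emph{SIAM Journal on Computing, 39}(1).
\item \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association, 62}(318).
\end{list}

\end{document}
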